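\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Identification from one binary after-image]{Generic identification of a neural field and its stimulus from one binary after-image}
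\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Amari-type model of the MacKay effect, an observer sees the sign of the stationary cortical activity. This paper asks how much that black-and-white image reveals. We take a band-pass difference-of-Gaussians kernel, a real-analytic increasing response function and a coupling below the Turing threshold, and we assume a non-resonance condition on the connectivity. When the connectivity is known, we prove that for every nonzero bounded stimulus confined to a disc of the visual field, the sign of the activity outside any larger disc determines both the stimulus and the response function, up to one common rescaling. Among non-resonant models, the same image also determines the connectivity, provided the contrast of each stimulus avoids a countable set. This proviso is unnecessary for linear responses. Non-resonance excludes only countably many couplings whenever the ratio of the two variances is not a fraction with odd denominator. The proof expands the positions of the illusory contours to all exponential orders and uses a unique continuation theorem at infinity. The results concern uniqueness; no stability estimate is claimed.

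\smallskip\noindent\textbf{MSC codes.} 92C20, 45Q05, 45G10, 93B30, 94A12.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Visual illusions are studied largely in the hope that they reveal how the visual system is wired. An observer reports where the dark and light zones lie, and one tries to infer from this report what the cortex has done with the image. Once a model of the cortex is fixed, it becomes a mathematical question whether such a report contains enough information.

For the primary visual cortex (V1), a standard model is the neural field equation of Amari \cite{Amari}. Ermentrout and Cowan \cite{EC} explained geometric hallucinations as Turing patterns of a neural field, and Nicks \emph{et al.} \cite{Nicks} extended this analysis to periodic stimuli. Tamekue, Prandi and Chitour \cite{TPC} proposed to work below the Turing threshold, to regard the stimulus as a control, and to identify the percept with the sign of the stationary output. Their approach has since been applied to localized funnels \cite{TPC2} and to flicker \cite{BP}, and its controllability side is developed in \cite{TC}. These works compute the output of a known network, or design inputs for it. We study the corresponding observability problem.

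\subsection{After-images and zero crossings}

MacKay \cite{MacKay} observed that a figure made of rays induces illusory rings. In the experiments of Billock and Tsou \cite{BT}, such rings appear in the blank region around a small central figure. In \cite[Section 5.2]{TPC}, rings are obtained as the zeroes of the output generated by the indicator function of a central disc. For a linear response and one choice of parameters, it is proved there that the zeroes form an infinite sequence, close to an arithmetic progression in cortical coordinates. We shall see that, for non-resonant parameters, the small deviations from such a progression encode the whole stimulus.

Whether an image is determined by zero crossings is a classical question in vision, raised by Marr \cite{Marr} for a bank of Mexican-hat filters. Logan \cite{Logan} proved uniqueness, up to a factor, for one-dimensional signals of bandwidth less than an octave, under a condition on their complex zeroes. Curtis and Oppenheim \cite{CO} treated band-limited images under an irreducibility condition. Yuille and Poggio \cite{YP} used a continuum of scales and generic signals. Allen and Kon \cite{AK} proved Marr's conjecture for exponentially decaying signals on the line, using an infinite sequence of scales. In all of these results the filter is linear and known. Likewise, the kernel reconstruction methods of \cite{PG} for neural fields start from the real values of the activity. Here there is a single binary image, the network is recurrent and nonlinear, and the network may itself be unknown.

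\subsection{Strategy of study and presentation of the results}

We consider the equation
\begin{equation}\tag{NF}\label{NF}
\partial_t a=-a+\mu\,\omega*f(a)+I
\end{equation}
and its stationary states, which solve
\begin{equation}\tag{SS}\label{SS}
a=I+\mu\,\omega*f(a).
\end{equation}
The cortical coordinates are $(x,\theta)=(\log r,\theta)$, where $(r,\theta)$ are polar coordinates in the visual field. A \emph{model} is a triple $(\mu,\omega,f)$ as in Section~\ref{ss:parameters}: $\omega$ is a band-pass difference of Gaussians of widths $\sigma_1<\sigma_2$, the function $f$ is real-analytic and increasing with $f(0)=0$ and $f'(0)=1$, and $\mu\sup f'$ is below the Turing threshold $\mu_c$. We call $(\mu,\omega)$ the \emph{connectivity}. A stimulus is \emph{localized} if it is bounded, measurable, and zero outside a disc of the visual field.

\subsubsection{Strategy of study}

Far from the stimulus, the stationary state has an expansion in damped waves and their products. The exponents of the waves are the complex poles of the transfer function of the network. The slowest wave fixes the approximate position of the contours, and every other term displaces them by an exponentially small amount. We compare two states with the same contours through the first term at which their expansions differ. A \emph{non-resonance} condition on the connectivity (Definition~\ref{def:nr}) ensures that this term would move the contours. Hence the expansions agree, and a unique continuation theorem shows that the stimuli agree.

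When the connectivity is unknown, the exponents themselves must be read from the contours. To first order, the contours sample each wave along an arithmetic progression, so its frequency is only known up to aliasing. The second-order displacement removes this ambiguity. The argument needs a stimulus that excites enough poles. We call such a stimulus \emph{rich} (Definition~\ref{def:rich}).

Three ingredients are borrowed. The expansion by residues comes from the linear one-dimensional analysis in \cite[Appendix B]{TPC} and \cite{BP}. Weighted estimates on lines that avoid the poles are classical for differential equations on cylinders \cite{AN}. The idea of recovering an asymptotic expansion term by term from a zero set is used in \cite{AK}, for moment expansions at large scale.

\subsubsection{Presentation of the results}

If $a$ solves \eqref{SS} and $c>0$, then $ca$ solves \eqref{SS} with stimulus $cI$ and response $cf(\cdot/c)$. This change of units does not affect signs. Our main result is that, generically, nothing else is lost.

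\begin{theorem}\label{thm:main}
Let $(\mu,\omega,f)$ and $(\tilde\mu,\tilde\omega,\tilde f)$ be models with non-resonant connectivities. Let $I\neq0$ and $\tilde I$ be localized stimuli, with stationary states $a$ and $\tilde a$ in the respective models. Assume that the sets $\{a>0\}$ and $\{\tilde a>0\}$ coincide outside some disc of the visual field.
\begin{enumerate}
\item If $(\tilde\mu,\tilde\omega)=(\mu,\omega)$, there is $c>0$ such that
\[
\tilde I=cI\qquad\text{and}\qquad \tilde f=cf(\cdot/c).
\]
\item If $I$ and $\tilde I$ are both rich, then $(\tilde\mu,\tilde\omega)=(\mu,\omega)$, so the conclusion of item~\textup{(1)} holds.
\end{enumerate}
\end{theorem}

One has $c=1$ if $\tilde f=f$ is nonlinear, and also under the normalization $\|f\|_\infty=\|\tilde f\|_\infty=1$ of \cite{TPC}. Item~(1) makes no genericity, smoothness or smallness assumption on the stimuli, and uses no information from the region where they are shown. The next result says that the hypotheses usually hold.

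\begin{theorem}\label{thm:generic}\leavevmode
\begin{enumerate}
\item Let $\omega$ be as in Section~\ref{ss:parameters}, and assume that $\sigma_1^2/\sigma_2^2$ is not a fraction with odd denominator. Then $(\mu,\omega)$ is non-resonant for all but countably many $\mu\in(0,\mu_c)$.
\item Fix a model with non-resonant connectivity and a localized stimulus $I\ne0$. Then $\gamma I$ is rich for all but countably many contrasts $\gamma\in\R$. If $f$ is linear, it is rich for every $\gamma\neq0$.
\end{enumerate}
\end{theorem}

\subsection{Structure of the paper}

Section~\ref{s:model} fixes the assumptions. Section~\ref{s:ss} constructs the stationary state, locates the poles and defines non-resonance. Section~\ref{s:far} describes the state far from the stimulus and proves Theorem~\ref{thm:generic}(2). Theorem~\ref{thm:main} is proved in Section~\ref{s:id}, and its limits are discussed in Section~\ref{s:disc}. The Appendix proves Theorem~\ref{thm:generic}(1).

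\subsection{General notations}

We set $\N=\{0,1,\dots\}$ and $\cC=\R\times(\R/2\pi\Z)$. Functions on $\cC$ are identified with functions on $\R^2$ that are $2\pi$-periodic in $\theta$, and $*$ is convolution on $\R^2$. The letters $c,C$ in estimates denote positive constants that may change from line to line. For functions on $\cC$, the symbols $O$ and $o$ refer to $x\to+\infty$, uniformly in $\theta$.

For $\xi\in\CC$ and $n\in\Z$, we write
\[
e_{\xi,n}(x,\theta)=e^{i(\xi x+n\theta)},\qquad
\widehat F_n(\xi)=\int_{\cC}F(x,\theta)e^{-i(\xi x+n\theta)}\,dx\,d\theta .
\]
The \emph{level} of the exponential $e_{\xi,n}$ is its decay rate $\Im\xi$.

Trigonometric polynomials in $x\in\R$ or in $j\in\Z$ may have arbitrary real frequencies. By almost periodicity, the lower and upper limits at $+\infty$ of a real trigonometric polynomial are its infimum and supremum. In particular, a nonzero finite sum of exponentials with lowest level $t$ is not $o(e^{-tx})$, and all the asymptotic expansions below are unique.

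\section{Assumptions on the model and binary after-images}\label{s:model}

\subsection{Assumptions on the parameters}\label{ss:parameters}

The kernel is
\[
\omega(x,\theta)=\frac{1}{2\pi\sigma_1^2}e^{-\frac{x^2+\theta^2}{2\sigma_1^2}}-\frac{\kappa}{2\pi\sigma_2^2}e^{-\frac{x^2+\theta^2}{2\sigma_2^2}},
\qquad 0<\sigma_1<\sigma_2,\quad \kappa\sigma_2^2>\sigma_1^2 .
\]
With $b_1=\sigma_1^2/2$ and $b_2=\sigma_2^2/2$, one has
\[
\omega*e_{\xi,n}=W(\xi^2+n^2)\,e_{\xi,n},\qquad W(s)=e^{-b_1s}-\kappa e^{-b_2s}.
\]
On the real line, $W$ has a single critical point $s_c$, where it attains its maximum. The band-pass condition $\kappa\sigma_2^2>\sigma_1^2$ means that $s_c>0$. The Turing threshold is $\mu_c=1/W(s_c)$.

The response function $f:\R\to\R$ is real-analytic, $\mu>0$, and
\[
f(0)=0,\qquad f'(0)=1,\qquad f'\ge0,\qquad \mu\ell<\mu_c,\quad\text{where }\ell=\sup f'.
\]
Thus $f$ is strictly increasing and $\mu<\mu_c$. Examples are the identity, $\tanh$, and the normalized error and shifted logistic functions. We write $N(v)=f(v)-v$.

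\subsection{Localized stimuli and binary patterns}

The retino-cortical map $re^{i\theta}\mapsto(\log r,\theta)$ of \cite{Schwartz} sends the punctured visual field onto $\cC$. A real function $I\in L^\infty(\cC)$ is therefore a localized stimulus if it vanishes on $\{x>R\}$ for some $R$. This covers the step input of \cite{TPC}, the central funnel of \cite{TPC2} with a whole number of rays, and any picture of finite size on a neutral background.

If $a$ solves \eqref{SS}, we always write
\[
u=a-I=\mu\,\omega*f(a).
\]
This function is smooth, and we identify $a$ with $u$ on $\{x>R\}$. As in \cite{TPC}, the binary pattern is black where $a>0$ and white elsewhere. The hypothesis of Theorem~\ref{thm:main} thus reads
\begin{equation}\label{eq:same}
u(x,\theta)>0\iff\tilde u(x,\theta)>0\qquad\text{for all large $x$ and all $\theta$}.
\end{equation}

\section{Stationary state and poles of the transfer function}\label{s:ss}

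\subsection{Well-posedness}

In \cite[Section 3]{TPC}, bounded stationary states are obtained by contraction, and are shown to attract the solutions of \eqref{NF}, for couplings below $\|\omega\|_1^{-1}$. A weighted energy estimate gives what we need up to $\mu_c$. Let $X_\eps$ be the Banach space with norm $\|(1+e^{\eps x})v\|_\infty$.

\begin{proposition}\label{prop:wp}
For small $\eps>0$, the map $a\mapsto a-\mu\,\omega*f(a)$ is a real-analytic diffeomorphism of $L^\infty(\cC)$, and also of $X_\eps$. In particular, a localized stimulus has a unique bounded stationary state, and this state is $O(e^{-\eps x})$.
\end{proposition}

\begin{proof}
Let $0\le g\le\ell$ be measurable, and let $v,J\in L^\infty(\cC)$ satisfy $v-\mu\,\omega*(gv)=J$. Fix $x_0$, and put $w=gv$ and $\chi=e^{-2\eps|x-x_0|}$. Since $w^2\le\ell vw$, we have in $L^2(\cC)$
\[
\ell^{-1}\|\chi w\|_2^2\le\langle\chi w,\chi J\rangle+\mu\langle\chi w,\omega*(\chi w)\rangle+\mu\langle\chi w,\chi(\omega*w)-\omega*(\chi w)\rangle .
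\]
By Plancherel's identity, the second term is at most $(\mu/\mu_c)\|\chi w\|_2^2$. By Young's inequality, the third is at most $\mu\|(e^{2\eps|x|}-1)\omega\|_{L^1(\R^2)}\|\chi w\|_2^2$. For small $\eps$, both can be absorbed on the left. Hence
\[
|\omega*w|(x_0,\theta)\le C\|\chi w\|_2\le C\|\chi J\|_2 ,
\]
with $C$ independent of $g$ and $x_0$. It follows that $\|v\|\le C\|J\|$ in $L^\infty(\cC)$ and in $X_\eps$. Applying this to $tg$, $0\le t\le1$, the method of continuity shows that $v\mapsto v-\mu\,\omega*(gv)$ is invertible on both spaces, with uniformly bounded inverse.

The map in the statement is analytic on both spaces, because $f(v)/v$ is analytic and $X_\eps$ is stable under multiplication by bounded functions. Its differential is the above operator with $g=f'(a)$. We conclude by the Hadamard--L\'evy theorem: a $C^1$ map between Banach spaces whose differential is everywhere invertible, with uniformly bounded inverse, is a diffeomorphism. The inverse is analytic by the analytic inverse function theorem.
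\end{proof}

\subsection{The poles}

Set
\[
h=1-\mu W,\qquad k=\frac{\mu W}{1-\mu W}=\frac1h-1 .
\]
Let $Z$ be the set of complex zeroes of $h$, and let $Z_+=Z\cap\{\Im s>0\}$.

\begin{lemma}\label{lem:h}
Let $0<\mu<\mu_c$.
\begin{enumerate}
\item The set $Z$ lies in a vertical strip, is invariant under conjugation and contains no real number. Moreover $|h|+|h'|\ge c$ on $\CC$, locally uniformly in $\mu$.
\item The zeroes of $h$ are simple and uniformly separated, and
\begin{equation}\label{eq:k}
|k(s)|\le C\,\frac{\min(1,e^{-b_1\Re s})}{\min(1,\dist(s,Z))}.
\end{equation}
\item The set $Z_+$ is not empty. Let $g$ be a finite linear combination of functions $e^{-bs}$, $b\in\R$, that does not vanish on all of $Z_+$. Then, for large $T$, at least $cT$ points $s\in Z_+$ satisfy $\Im s\le T$ and $g(s)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R$ we have $h\ge1-\nu>0$, where $\nu=\mu/\mu_c$. Also, $h\to1$ as $\Re s\to+\infty$ and $|h|\to\infty$ as $\Re s\to-\infty$. From $W'(s_c)=0$ one gets
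\[
h+\frac{h'}{b_2}=1-\nu e^{-b_1(s-s_c)},\qquad h+\frac{h'}{b_1}=1-\nu e^{-b_2(s-s_c)}.
\]
If $h(s)$ and $h'(s)$ were both small, $\Re(s-s_c)$ would be close to the two distinct numbers $b_1^{-1}\log\nu$ and $b_2^{-1}\log\nu$. This proves item~(1).

Since $h''$ is bounded on vertical strips, the zeroes are simple and uniformly separated. For the same reason, if $|h(s)|$ is small, Rouch\'e's theorem gives a zero within distance $C|h(s)|$ of $s$. Thus $|h(s)|\ge c\min(1,\dist(s,Z))$, and \eqref{eq:k} follows.

If $Z$ were empty, $h$ would be a single exponential by Hadamard's factorization theorem, which is false. Now let $s_*\in Z_+$ with $g(s_*)\ne0$. Take a small closed disc $U$ centred at $s_*$ such that $g\neq0$ on $U$ and $h\ne0$ on $\partial U$. Consider the real $t$ for which $e^{-ibt}$ is close to $1$ for all the exponents $b$ of $g$ and $h$. They form a set with bounded gaps, by recurrence of linear flows on tori. For such $t$, the disc $U+it$ contains no zero of $g$, and it contains a zero of $h$ by Rouch\'e's theorem.
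\end{proof}

A \emph{mode} is a pair $\lambda=(s,n)\in Z_+\times\N$. Its exponent is
\[
\zeta_\lambda=\alpha_\lambda+i\beta_\lambda=\sqrt{s-n^2},\qquad \alpha_\lambda,\beta_\lambda>0 .
\]
The poles of $\xi\mapsto k(\xi^2+n^2)$ in the upper half-plane are the points $\zeta_\lambda$ and $-\bar\zeta_\lambda$, and they are simple. If $\beta_\lambda\le T$ with $T\geq1$, then $\alpha_\lambda^2+n^2=\Re s+\beta_\lambda^2\le CT^2$ and $\Im s=2\alpha_\lambda\beta_\lambda\le CT^2$. Therefore
\begin{equation}\label{eq:count}
\#\{\lambda:\beta_\lambda\le T\}\le CT^3 .
\end{equation}
From now on we take $\eps<\min_\lambda\beta_\lambda$.

The \emph{exponentials of mode} $\lambda$ are $e_{\zeta_\lambda,\pm n}$ and $e_{-\bar\zeta_\lambda,\pm n}$. Their linear combinations are the \emph{waves of mode} $\lambda$. A real wave has the form
\begin{equation}\label{eq:wave}
M=\Re\big(A(\theta)e^{i\zeta_\lambda x}\big),\qquad A(\theta)=A_+e^{in\theta}+A_-e^{-in\theta},
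\end{equation}
where we take $A_-=0$ if $n=0$.

\begin{definition}\label{def:nr}
The connectivity $(\mu,\omega)$ is \emph{non-resonant} if the following hold.
\begin{itemize}
\item[(N1)] The family $(\alpha_\lambda)$ is linearly independent over $\Q$, and so is the family $(\beta_\lambda)$.
\item[(N2)] For every mode $\lambda=(s,n)$ and every integer $p\ge2$,
\begin{equation}\label{eq:D}
\sum_{l=0}^p(-1)^l\binom pl\,k\Big(\big((p-2l)\alpha_\lambda+ip\beta_\lambda\big)^2+n_l^2\Big)\neq0,
\end{equation}
both for $n_l=pn$ and for $n_l=(p-2l)n$.
\end{itemize}
\end{definition}

Under (N1), a sum of two or more numbers $\beta_\lambda$, with repetitions allowed, is never the level of a pole. In particular the terms of \eqref{eq:D} are finite. Neither condition involves $f$ or $I$.

\section{The stationary state far from the stimulus}\label{s:far}

\subsection{Expansion to all orders}

Let $K$ be the Schwartz function on $\R^2$ whose convolution multiplier is $k(\xi_1^2+\xi_2^2)$. For bounded $v$ and $F$, the equation $v=\mu\,\omega*(v+F)$ is equivalent to $v=K*F$. Thus \eqref{SS} becomes
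\begin{equation}\label{eq:uK}
u=K*\big(I+N(a)\big).
\end{equation}
We define a linear operator on exponentials by $\cK e_{\xi,n}=k(\xi^2+n^2)e_{\xi,n}$, whenever $\xi^2+n^2\notin Z$.

\begin{lemma}\label{lem:shift}
Let $t>0$ differ from every $\beta_\lambda$. Let $F=Q\mathbf 1_{x>0}+G$ be bounded and complex-valued. Assume that $e^{tx}G\in L^1(\cC)$, and that $Q$ is a finite combination of exponentials whose levels lie in $(0,t)$ and differ from every $\beta_\lambda$. Then
\[
K*F=\cK Q+\sum_{\beta_\lambda<t}M_\lambda+O(e^{-tx}),
\]
where $M_\lambda$ is a wave of mode $\lambda$. If $Q=0$, the following also hold.
\begin{enumerate}
\item For $\lambda=(s,n)$, the coefficient of $e_{\zeta_\lambda,n}$ is a nonzero multiple of $\widehat F_n(\zeta_\lambda)$.
\item The remainder is bounded on all of $\cC$ by $C_t\|e^{tx}F\|_1e^{-tx}$. For $T\ge1$, the interval $[T,T+\eps/4]$ contains an admissible $t$ with $C_t\le CT^5$.
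\end{enumerate}
\end{lemma}

\begin{proof}
For small $t_0>0$, we have $e^{t_0x}F\in L^1(\cC)$, and $e^{t_0x}K$ is still a Schwartz function. Fourier inversion gives
\[
K*F=\frac1{4\pi^2}\sum_{n\in\Z}\int_{\Im\xi=t_0}k(\xi^2+n^2)\,\widehat F_n(\xi)\,e_{\xi,n}\,d\xi .
\]
The functions $\widehat G_n$ are holomorphic in the strip $t_0<\Im\xi<t$, and continuous and uniformly bounded on its closure. A term $e_{\xi_0,n}$ of $Q$ contributes $2\pi/(i(\xi-\xi_0))$ to $\widehat F_n$. By \eqref{eq:k}, we may move the contour to $\Im\xi=t$. The poles coming from $Q$ give $\cK Q$, and the poles of $k$ give the waves. This proves the expansion and item~(1). It also proves the bound in item~(2), with
\[
C_t=\frac1{4\pi^2}\sum_{n\in\Z}\int_{\Im\xi=t}|k(\xi^2+n^2)|\,|d\xi| .
\]
By \eqref{eq:count}, some $t\in[T,T+\eps/4]$ is at distance at least $cT^{-3}$ from every $\beta_\lambda$. For $s\in Z$, write $s-n^2=\zeta^2$ with $\Im\zeta>0$. On the contour,
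\[
|\xi^2+n^2-s|=|\xi-\zeta|\,|\xi+\zeta|\ge cT^{-3}.
\]
Hence \eqref{eq:k} gives $C_t\le CT^3\sum_n\int_\R\min\big(1,e^{-b_1(q^2+n^2-t^2)}\big)dq\le CT^5$.
\end{proof}

Below, a formal series of exponentials has positive levels, and finitely many terms below each level. We write $u\sim\mathbf u$ if, for every $t$, the function $u$ differs by $O(e^{-tx})$ from the sum of the terms of $\mathbf u$ of level less than $t$.

\begin{proposition}\label{prop:exp}
Assume \textup{(N1)} and let $I$ be localized. Then $u\sim\mathbf u$, where $\mathbf u$ is a series of products of exponentials of modes and satisfies the formal identity
\begin{equation}\label{eq:formal}
\mathbf u=\sum_\lambda M_\lambda+\cK N(\mathbf u),
\end{equation}
with $M_\lambda$ a real wave of mode $\lambda$. For $\lambda=(s,n)$, let $c_\lambda(\gamma)$ be the coefficient of $e_{\zeta_\lambda,n}$ when the stimulus is $\gamma I$. Then $c_\lambda$ is analytic on $\R$, and $c_\lambda'(0)$ is a nonzero multiple of $\widehat I_n(\zeta_\lambda)$.
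\end{proposition}

\begin{proof}
Suppose that $u=P+O(e^{-tx})$, where $t\geq\eps$ and $P$ is a finite combination of products of exponentials of modes. By Proposition~\ref{prop:wp}, this holds with $P=0$ and $t=\eps$. Both $u$ and $P$ are $O(e^{-\eps x})$, and $N(0)=N'(0)=0$. Taylor's formula therefore gives
\[
I+N(a)=Q+O(e^{-(t+\eps)x}),
\]
where $Q$ is a finite combination of products of at least two exponentials of modes. By (N1), no level of $Q$ is a $\beta_\lambda$. Choose $t'\in(t+\eps/2,t+\eps)$ that is neither a $\beta_\lambda$ nor a level of $Q$, and move the terms of $Q$ of level above $t'$ into the remainder. Lemma~\ref{lem:shift}, applied to \eqref{eq:uK}, yields
\[
u=\cK Q+\sum_{\beta_\lambda<t'}M_\lambda+O(e^{-t'x}).
\]
Induction gives the expansion and \eqref{eq:formal}. The wave $M_\lambda$ is the part of $\mathbf u$ of level $\beta_\lambda$, so it is real by uniqueness.

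By Proposition~\ref{prop:wp}, the state with stimulus $\gamma I$ extends to a bounded holomorphic function of $\gamma$, with values in the complexification of $X_\eps$, on a small disc around any real point. The induction applies on this disc, with uniform remainders. At each step, the coefficients of $Q$ are polynomials in those of $P$. The new coefficients are linear in those of $Q$ and in finitely many uniformly convergent integrals $\widehat G_n(\xi)$. All coefficients are thus holomorphic in $\gamma$, and Cauchy's formula allows us to differentiate the expansion in $\gamma$. By \eqref{eq:uK}, $\partial_\gamma u=K*I$ at $\gamma=0$. The last claim now follows from Lemma~\ref{lem:shift}(1).
\end{proof}

We call a mode \emph{active} if $M_\lambda\neq0$. Let $p\in\{2,3,\dots,\infty\}$ be the order of vanishing of $N$ at $0$. By \eqref{eq:formal} and induction on the level, every term of $\mathbf u-\sum M_\lambda$ is a multiple of a product of at least $p$ exponentials of active modes.

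\subsection{Unique continuation at infinity}

The series $\mathbf u$ is not claimed to converge. It determines the stimulus nonetheless, by the next theorem, which needs no non-resonance assumption.

\begin{theorem}\label{thm:uc}
Let $a$ and $\tilde a$ be the stationary states of two localized stimuli $I$ and $\tilde I$ in the same model. If $\tilde a-a=O(e^{-tx})$ for every $t$, then $\tilde I=I$.
\end{theorem}

\begin{proof}
Let $d=\tilde u-u$. By \eqref{eq:uK}, $d=K*F$ with $F=\tilde I-I+N(\tilde a)-N(a)$. The function $F$ is bounded, and for some $R\ge0$ we have $|F|\le Ce^{-\eps x}|d|$ on $\{x>R\}$. By assumption, $m(t)=\sup_{\cC}e^{tx}|d|$ is finite for $t>0$. For $1\le t\le t'\le t+\eps/2$,
\[
\|e^{t'x}F\|_1\le C\big(e^{Rt'}+m(t)\big).
\]
Apply Lemma~\ref{lem:shift} with $Q=0$. All the waves vanish, because $d$ decays faster than every exponential. Item~(2) of that lemma gives a sequence with $t_0=1$ and $\eps/4\le t_j-t_{j-1}\le\eps/2$ such that
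\[
m(t_j)\le Cj^5\big(e^{Cj}+m(t_{j-1})\big),\qquad j\ge1 .
\]
Hence $m(t_j)\le e^{Cj\log j}$ for $j\ge2$, and $|d(x,\theta)|\le\exp(Cj\log j-\eps jx/4)$ for $x>0$. Taking $j=\lceil x^2\rceil$, we obtain $|d(x,\theta)|\le e^{-cx^3}$ for large $x$.

On the other hand, $d=\mu\,\omega*w$, where $w=f(\tilde a)-f(a)$ is bounded. So $d(\cdot,\theta)$ extends to an entire function with $|d(z,\theta)|\le Ce^{|z|^2/(2\sigma_1^2)}$. Fix $z_0\in\CC$ and consider the slit disc $\{|z|<3r\}\setminus[r,2r]$. By scaling, the harmonic measure of the slit at $z_0$ stays bounded below as $r\to\infty$. Since $\log|d(\cdot,\theta)|$ is subharmonic,
\[
\log|d(z_0,\theta)|\le -cr^3+Cr^2\longrightarrow-\infty .
\]
Thus $d=0$, that is, $\omega*w=0$. Moreover $w=0$ on $\{x>R\}$, so $\widehat w_n$ is holomorphic on $\{\Im\xi>0\}$, where $W(\xi^2+n^2)\widehat w_n(\xi)=0$. Hence $w=0$. Since $f$ is injective, $\tilde a=a$, and so $\tilde I=\tilde a-\tilde u=I$.
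\end{proof}

Taking $\tilde I=0$, we see that under (N1) every nonzero localized stimulus has an active mode.

\subsection{Rich stimuli}

\begin{definition}\label{def:rich}
In a model with non-resonant connectivity, a localized stimulus is \emph{rich} if, for some $n\in\N$, the number of $s\in Z_+$ with $\Im s\le T$ and $(s,n)$ inactive is $o(T)$ as $T\to\infty$.
\end{definition}

By Lemma~\ref{lem:h}(3) with $g=1$, a rich stimulus has infinitely many active modes with this value of $n$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}(2)]
Let $I$ vanish on $\{x>R\}$. Since $I$ is real and nonzero, $\widehat I_n\not\equiv0$ for some $n\in\N$. The function $e^{iR\xi}\widehat I_n(\xi)$ is bounded and holomorphic on $\{\Im\xi>1\}$. Its zeroes there satisfy the Blaschke condition $\sum(\Im\xi-1)/(1+|\xi|^2)<\infty$. Let $Z_0$ be the set of $s\in Z_+$ with $\widehat I_n(\zeta_{(s,n)})=0$. As $s\to\infty$ in $Z_+$, we have $\zeta_{(s,n)}=(1+o(1))e^{i\pi/4}\sqrt{\Im s}$. Therefore $\sum_{s\in Z_0}(\Im s)^{-1/2}<\infty$, and $Z_0$ has $O(\sqrt T)$ elements with $\Im s\le T$.

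For $s\in Z_+\setminus Z_0$, the analytic function $c_{(s,n)}$ has a nonzero derivative at $0$, so it has countably many zeroes. If $\gamma$ is not a zero of any of these functions, then $\gamma I$ is rich. When $f$ is linear, the functions are linear in $\gamma$ and vanish only at $0$.
\end{proof}

\section{On the identification from the binary after-image}\label{s:id}

\subsection{A priori analysis}

Let $M$ be a nonzero wave as in \eqref{eq:wave}. On a ray where $A(\theta)\neq0$, we can write
\begin{equation}\label{eq:yj}
M(x,\theta)=|A(\theta)|e^{-\beta_\lambda x}\sin\big(\alpha_\lambda(x-y_0)\big),\qquad\text{and we set }\ y_j=y_0+\frac{2\pi j}{\alpha_\lambda}.
\end{equation}
The next lemma shows that the two kinds of corrections appearing in \eqref{eq:formal} displace these zeroes.

\begin{lemma}\label{lem:move}
Let the connectivity be non-resonant. Let $V$ be either a nonzero real wave of a mode $\lambda'\ne\lambda$, or $\cK(M^p)$ with $p\ge2$. Let $t$ be the level of $V$. Then, for all but finitely many $\theta$, the sequence $e^{ty_j}V(y_j,\theta)$ does not tend to $0$.
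\end{lemma}

\begin{proof}
In the first case, the sequence is $\Re(B(\theta)e^{i\alpha_{\lambda'}y_j})$, where $B$ is a nonzero trigonometric polynomial. Since $\alpha_{\lambda'}/\alpha_\lambda$ is irrational, its upper limit is $|B(\theta)|$.

In the second case, write $2M=z_1+z_2+z_3+z_4$, with
\[
z_1=A_+e_{\zeta_\lambda,n},\qquad z_2=A_-e_{\zeta_\lambda,-n},\qquad z_3=\bar z_1,\qquad z_4=\bar z_2 .
\]
Then $2^pV=\Pi(z_1,z_2,z_3,z_4)$. Here $\Pi$ is the homogeneous polynomial obtained from $(z_1+\dots+z_4)^p$ by multiplying each monomial by the corresponding value of $k$. At $x=y_j$, the number $A(\theta)e^{i\zeta_\lambda x}$ is purely imaginary. So $e^{i\zeta_\lambda y_j}=ir_j\overline{A(\theta)}$, with $r_j$ real and $|r_j|=e^{-\beta_\lambda y_j}/|A(\theta)|$. Setting $w=A_+\bar A_-e^{2in\theta}$, we find
\[
2^pV(y_j,\theta)=(ir_j)^p\,\Pi\big(|A_+|^2+w,\ |A_-|^2+\bar w,\ -|A_+|^2-\bar w,\ -|A_-|^2-w\big).
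\]
The last factor is a trigonometric polynomial in $\theta$, and it suffices to prove that it is not zero. If $A_+A_-\ne0$, its coefficient of $e^{2ipn\theta}$ is $(A_+\bar A_-)^p\Pi(1,0,0,-1)$, and $\Pi(1,0,0,-1)$ is the sum \eqref{eq:D} with $n_l=pn$. If $A_+A_-=0$, the factor is a nonzero multiple of $\Pi(1,0,-1,0)=\Pi(0,1,0,-1)$, which is the sum \eqref{eq:D} with $n_l=(p-2l)n$.
\end{proof}

For the rest of this section, the hypotheses of Theorem~\ref{thm:main} are in force. We use the index $0$ for the active mode of $I$ of lowest level, so that
\[
u=M_0+o(e^{-\beta_0x}),\qquad M_0=\Re\big(A_0(\theta)e^{i\zeta_0x}\big).
\]
In particular $u$ takes positive values for arbitrarily large $x$. By \eqref{eq:same}, $\tilde I\neq0$, so $\tilde u$ also has a leading wave $\tilde M_0$.

\begin{lemma}\label{lem:lead}
One has $\tilde\alpha_0=\alpha_0$, and $\tilde A_0=cA_0$ for a constant $c>0$. Let $A_0(\theta)\neq0$, and define $y_j$ by \eqref{eq:yj} with $M=M_0$. Then $u(\cdot,\theta)$ and $\tilde u(\cdot,\theta)$ have common zeroes $y_j+\delta_j$, for large $j$, with $\delta_j\to0$.
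\end{lemma}

\begin{proof}
By \eqref{eq:same}, $u\tilde u\ge0$ for large $x$. Hence the trigonometric polynomial
\[
x\longmapsto\Re\big(A_0(\theta)e^{i\alpha_0x}\big)\Re\big(\tilde A_0(\theta)e^{i\tilde\alpha_0x}\big)
\]
is nonnegative. If $A_0(\theta)\tilde A_0(\theta)\neq0$, it is not identically zero, so its mean is positive. This forces $\tilde\alpha_0=\alpha_0$, and nonnegativity then forces the two phases to agree. Thus $\tilde A_0\bar A_0$ is nonnegative and not identically zero. Its mean in $\theta$ is positive, so the two modes have the same $n$.

If $n=0$, then $\tilde A_0/A_0$ is a positive constant. If $n\geq1$, it is a fractional linear function of $e^{2in\theta}$ that maps the unit circle into $[0,\infty]$. A nonconstant fractional linear function maps a circle onto a circle or a whole line, so the ratio is again constant.

Finally, $u(\cdot,\theta)$ changes sign within $o(1)$ of $y_j$. So the set $\{x:u(x,\theta)>0\}$ has a boundary point $y_j+\delta_j$ with $\delta_j\to0$. By \eqref{eq:same} and continuity, both functions vanish there.
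\end{proof}

\subsection{Identification with a known connectivity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
By Lemma~\ref{lem:lead} and (N1), the two leading modes are the same and $\tilde M_0=cM_0$. Replacing $(I,f,a)$ by $(cI,cf(\cdot/c),ca)$, we may assume that $c=1$. Let $\mathbf d=\tilde{\mathbf u}-\mathbf u$. Subtracting the two identities \eqref{eq:formal} gives
\[
\mathbf d=\mathbf e+\cK\big[\tilde N(\tilde{\mathbf u})-\tilde N(\mathbf u)\big],\qquad
\mathbf e=\sum_\lambda(\tilde M_\lambda-M_\lambda)+\cK\big[(\tilde f-f)(\mathbf u)\big].
\]
The first bracket is the product of $\mathbf d$ with a series of positive levels. Hence $\mathbf d$ and $\mathbf e$ are both zero, or have the same part of lowest level.

Suppose that $\tilde f\neq f$, or that $\tilde M_\lambda\neq M_\lambda$ for some $\lambda$. If $\tilde f\ne f$, their difference vanishes at $0$ to a finite order $q\ge2$. The second summand of $\mathbf e$ then begins with a nonzero multiple of $\cK(M_0^q)$. This function is not zero, by Lemma~\ref{lem:move}, and its level $q\beta_0$ is not a $\beta_\lambda$, by (N1). So $\mathbf e\neq0$ in either case. Its part $V$ of lowest level $t$ is a nonzero wave of a non-leading mode, or a nonzero multiple of $\cK(M_0^q)$.

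Now $\tilde u-u=V+o(e^{-tx})$, and $e^{tx}V$ is uniformly continuous. Evaluating at the common zeroes of Lemma~\ref{lem:lead}, we get $e^{ty_j}V(y_j,\theta)\to0$ whenever $A_0(\theta)\neq0$. This contradicts Lemma~\ref{lem:move}.

Therefore $\tilde f=f$ and $\mathbf e=0$. Then $\mathbf d=0$, and Theorem~\ref{thm:uc} gives $\tilde I=I$.
\end{proof}

\begin{remark}
Suppose that the leading mode of $I$ has $n=0$, so that the distant contours are rings. Then item~(1) only needs \eqref{eq:same} on two rays $\theta_1,\theta_2$ with $(\theta_1-\theta_2)/\pi$ irrational. Indeed, a nonzero amplitude $A$ as in \eqref{eq:wave} cannot vanish on both rays. One of them gives $\tilde\alpha_0=\alpha_0$, hence $\tilde M_0=cM_0$. The conclusion of Lemma~\ref{lem:move} also holds on at least one of them. In this case, the contours met along two rays determine a two-dimensional image.
\end{remark}

\subsection{Identification of the connectivity}

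\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Write $M_\lambda=\Re(A_\lambda(\theta)e^{i\zeta_\lambda x})$, and let $p$ be the order of vanishing of $N$. Fix $\theta$ such that $A_\lambda(\theta)\neq0$ for every active $\lambda$ and, if $p<\infty$, such that the conclusion of Lemma~\ref{lem:move} holds for $\cK(M_0^p)$. Require the same for the second model. This excludes countably many $\theta$. By Lemma~\ref{lem:lead}, the sequences $y_j$ and $\delta_j$ are common to the two models.

\smallskip
\emph{Step 1. Expansion of the contours.} For each active non-leading mode, put $\tau_\lambda=\beta_\lambda-\beta_0>0$. By (N1), these numbers and $\beta_0$ are linearly independent over $\Q$. Let $\cT$ be the additive semigroup generated by the $\tau_\lambda$ and by the $m\beta_0$ with $m\ge p-1$ an integer (there are no such $m$ if $p=\infty$). It has finitely many elements below each bound. By Proposition~\ref{prop:exp} and the observation following it,
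\[
\frac{e^{\beta_0x}u(x,\theta)}{\alpha_0|A_0(\theta)|}\sim\frac{\sin(\alpha_0(x-y_0))}{\alpha_0}+\sum_{\tau\in\cT}e^{-\tau x}\varphi_\tau(x),
\]
where the $\varphi_\tau$ are real trigonometric polynomials. By (N1),
\begin{equation}\label{eq:phi}
\varphi_{\tau_\lambda}(x)=\frac{\Re\big(A_\lambda(\theta)e^{i\alpha_\lambda x}\big)}{\alpha_0|A_0(\theta)|},\qquad \varphi_{2\tau_\lambda}=0 .
\end{equation}
Also by (N1), $\varphi_{m\beta_0}$ involves only the leading mode, so it has period $2\pi/\alpha_0$.

Since $u(y_j+\delta_j,\theta)=0$ and $\delta_j\to0$, we have for every $T$
\[
\delta_j=-\frac1{\alpha_0}\arcsin\Big(\alpha_0\sum_{\tau<T}e^{-\tau(y_j+\delta_j)}\varphi_\tau(y_j+\delta_j)\Big)+O(e^{-Ty_j}).
\]
As a function of $\delta_j\in[-1,1]$, the first term on the right and its derivative are $O(e^{-(\min\cT)y_j})$. Substituting the relation into itself finitely many times and using Taylor's formula, we obtain an asymptotic expansion
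\[
\delta_j\sim\sum_{\tau\in\cT}e^{-\tau y_j}P_\tau(j).
\]
Here $P_\tau(j)$ is a linear combination of products $\prod_i\varphi_{\tau_i}^{(m_i)}(y_j)$ with $\sum_i\tau_i=\tau$. It is thus a trigonometric polynomial in $j$. Set $P_\tau=0$ for $\tau\notin\cT$. By uniqueness of the expansion, the family $(P_\tau)_{\tau>0}$ is the same for both models.

By linear independence, neither $\tau_\lambda$ nor $(p-1)\beta_0$ is a sum of two elements of $\cT$, and $2\tau_\lambda$ splits only as $\tau_\lambda+\tau_\lambda$. Since $\arcsin$ has no quadratic term,
\begin{align}
P_\tau(j)&=-\varphi_\tau(y_j)&&\text{for }\tau=\tau_\lambda\text{ and }\tau=(p-1)\beta_0,\label{eq:P1}\\
P_{2\tau}(j)&=\varphi_\tau(y_j)\big(\varphi_\tau'(y_j)-\tau\varphi_\tau(y_j)\big)&&\text{for }\tau=\tau_\lambda .\label{eq:P2}
\end{align}
Each $P_{\tau_\lambda}$ is nonconstant, because $\alpha_\lambda/\alpha_0$ is irrational. Each $P_{m\beta_0}$ is constant, by periodicity. If $p<\infty$, the part of $\mathbf u$ of level $p\beta_0$ is a nonzero multiple of $\cK(M_0^p)$, so $P_{(p-1)\beta_0}\neq0$ by the choice of $\theta$.

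\smallskip
\emph{Step 2. Decay rates.} We claim that the $\tau_\lambda$ are exactly the numbers $\tau>0$ such that
\begin{equation}\label{eq:new}
P_\tau\text{ is nonconstant}\qquad\text{and}\qquad\tau\notin\operatorname{span}_\Q\{\tau'<\tau:P_{\tau'}\neq0\}.
\end{equation}
Each $\tau_\lambda$ satisfies \eqref{eq:new}, since the smaller elements of $\cT$ do not involve this generator. Conversely, let $P_\tau$ be nonconstant. Then $\tau=\sum m_\lambda\tau_\lambda+m\beta_0$ with $m_\lambda\in\N$ not all zero, and with $m=0$ or $m\ge p-1$. If $\tau$ is not itself a $\tau_\lambda$, every $\tau_\lambda$ that occurs is smaller than $\tau$, and so is $(p-1)\beta_0$ if $m\neq0$. The second condition in \eqref{eq:new} then fails. This proves the claim.

Condition \eqref{eq:new} refers only to the family $(P_\tau)$. There is therefore a bijection $\lambda\mapsto\lambda'$ between the active non-leading modes of the two states such that
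\[
\tilde\beta_{\lambda'}=\beta_\lambda+\Delta,\qquad\text{where }\Delta=\tilde\beta_0-\beta_0 .
\]
This relation determines the bijection, which is thus independent of $\theta$.

\smallskip
\emph{Step 3. Frequencies.} Let $\varphi=\varphi_{\tau_\lambda}$, and let $\tilde\varphi$ be its counterpart for $\lambda'$. By \eqref{eq:P1}, $\tilde\varphi(y_j)=\varphi(y_j)$ for all $j$. This number vanishes for at most one $j$, so \eqref{eq:P2} gives $\tilde\varphi'(y_j)=\varphi'(y_j)$ for large $j$. Both $\alpha_\lambda/\alpha_0$ and $\tilde\alpha_{\lambda'}/\alpha_0$ are irrational. Hence, by \eqref{eq:phi},
\[
\alpha_\lambda=\frac{\limsup_j|\varphi'(y_j)|}{\limsup_j|\varphi(y_j)|}
=\frac{\limsup_j|\tilde\varphi'(y_j)|}{\limsup_j|\tilde\varphi(y_j)|}=\tilde\alpha_{\lambda'} .
\]
The equality $\tilde\varphi(y_j)=\varphi(y_j)$ and Lemma~\ref{lem:lead} now give $\tilde A_{\lambda'}(\theta)=cA_\lambda(\theta)$. This holds for all but countably many $\theta$, so $\lambda$ and $\lambda'$ have the same $n$. Writing $\lambda=(s,n)$ and $\lambda'=(s',n)$, we have proved that
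\[
s'=(\zeta_\lambda+i\Delta)^2+n^2,\qquad\text{and hence}\qquad \Re s'-\Re s=-2\beta_\lambda\Delta-\Delta^2 .
\]

\smallskip
\emph{Step 4. Conclusion.} The sets $Z$ and $\tilde Z$ lie in vertical strips, while $\beta_\lambda$ is unbounded over the active modes of the rich stimulus $I$. So $\Delta=0$ and $s'=s$. By richness again, $\tilde h$ vanishes at all but $o(T)$ of the points of $Z_+$ with $\Im s\le T$. Lemma~\ref{lem:h}(3) then gives $Z_+\subset\tilde Z_+$. Since $\tilde I$ is also rich, the reverse inclusion holds, and $Z=\tilde Z$.

The functions $h$ and $\tilde h$ are of exponential type and have the same zeroes, all simple. By Hadamard's theorem, $\tilde h/h$ is the exponential of an affine function. It tends to $1$ as $s\to+\infty$, so $\tilde h=h$. Comparing exponents and coefficients gives $(\tilde\mu,\tilde\kappa,\tilde\sigma_1,\tilde\sigma_2)=(\mu,\kappa,\sigma_1,\sigma_2)$.
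\end{proof}

\section{Discussion}\label{s:disc}

We have shown that, for a non-resonant connectivity, replacing the cortical activity by its binary pattern loses only a scale factor, even if one looks only where no stimulus is shown. For rich stimuli, the illusory contours also single out the network among the non-resonant ones. Within this model, the idea of probing the circuitry of V1 through illusions is therefore sound in principle.

Both recurrence and inhibition are needed. Let $I\ge0$ be localized and nonzero. The feedforward output $\omega*I$ is negative for all large $x$, since $\omega$ is negative outside a disc. With a purely excitatory Gaussian kernel and $\mu\ell<1$, fixed-point iteration shows that the stationary state is positive everywhere. In both cases, all such stimuli have the same peripheral pattern.

A bounded observation window is not enough in general. Take $f$ linear and $I\neq0$ radial. Then $u=K*I$ is analytic and has finitely many zeroes in a compact interval to the right of the stimulus. Among radial stimuli $J$ supported to the left of this interval, those for which $K*J$ vanishes at these zeroes, to at least the same orders, form a subspace of finite codimension. For such $J$ and small $\gamma$, the stimuli $I$ and $I+\gamma J$ have the same pattern in the window. Our proofs use the exact positions of infinitely many contours, and they give no method for noisy data.

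The resonant case remains open. The kernel of \cite{TPC} has $\kappa=1$ and $\sigma_1^2/\sigma_2^2=1/2$, so our results apply to it for all but countably many $\mu\in(0,4)$. The value $\mu=1$ used there for explicit computations is one of the exceptions: both $i\pi/(3b_1)$ and $25i\pi/(3b_1)$ lie in $Z$, which violates (N1). We do not know whether uniqueness can fail at resonant couplings, or whether richness can be dropped for nonlinear $f$. Stimuli that fill the whole visual field are not covered either.

\appendix

\section{Genericity of the non-resonance condition}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(1)]
By Lemma~\ref{lem:h}, a zero $s\in Z_+$ depends analytically on $\mu$ and never becomes real. Its derivative $ds/d\mu=1/(\mu h'(s))$ is bounded on compact subsets of $(0,\mu_c)$, so it continues to this whole interval. We can thus label the modes by a countable set independent of $\mu$. Conditions (N1) and (N2), with denominators cleared, require countably many analytic functions of $\mu$ to be nonzero. It is enough to prove that none of them vanishes identically, and we do this by letting $\mu\to0$.

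Set
\[
\mu\kappa=e^{-L},\qquad \varrho=b_1/b_2\in(0,1),\qquad \eta=e^{-(1-\varrho)L}.
\]
Along a branch, $W(s)=1/\mu$ forces $\Re s\to-\infty$ as $L\to\infty$. For large $L$, the equation $h(s)=0$ therefore reads
\[
b_2s-\log\big(1-\kappa^{-1}e^{(b_2-b_1)s}\big)=-L+iy,
\]
where $y$ is a positive odd multiple of $\pi$, constant along the branch by continuity. The left side is injective on a left half-plane, where its derivative is close to $b_2$. Distinct branches thus have distinct $y$. Expanding the logarithm gives
\begin{equation}\label{eq:branch}
b_2s=-L+iy+O(\eta),\qquad
\delta:=b_2\Im s-y=-\kappa^{-1}\eta\sin\big((1-\varrho)y\big)+O(\eta^2).
\end{equation}
The sine is not zero, because $\varrho$ is not a fraction with odd denominator.

\smallskip
\emph{Condition \textup{(N1)}.} For $\lambda=(s,n)$, let $z_\lambda=b_2n^2+iy$. By \eqref{eq:branch},
\begin{equation}\label{eq:ab}
\sqrt{b_2}\,(\beta_\lambda+i\alpha_\lambda)=\sqrt{L+z_\lambda}+O(\eta).
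\end{equation}
Suppose that a nontrivial real linear relation among finitely many $\alpha_\lambda$ and $\beta_\lambda$ holds for all $\mu$. Then, for complex numbers $q_\lambda$ not all zero,
\[
\sum_\lambda\Big(q_\lambda\sqrt{1+z_\lambda/L}+\bar q_\lambda\sqrt{1+\bar z_\lambda/L}\Big)=O(\eta).
\]
The left side is a convergent power series in $1/L$, so all its coefficients vanish. This gives $\sum_\lambda(q_\lambda z_\lambda^m+\bar q_\lambda\bar z_\lambda^m)=0$ for every $m\in\N$. The points $z_\lambda,\bar z_\lambda$ are distinct, so Vandermonde's determinant shows that all $q_\lambda$ are zero, a contradiction.

\smallskip
\emph{Condition \textup{(N2)}.} Fix $\lambda$, $p$ and one of the two choices of $n_l$. Let $S_l$ be the argument of $k$ in \eqref{eq:D}, and let $m=p-2l$. We have $2b_2\alpha_\lambda\beta_\lambda=y+\delta$ and $e^{ipmy}=(-1)^p$. Hence
\[
e^{b_2S_l}=H\,e^{Em^2+ip\delta m},
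\]
where $H\neq0$ does not depend on $l$, and $E=b_2\alpha_\lambda^2$ or $E=b_2(\alpha_\lambda^2+n^2)$ according to the choice of $n_l$. By \eqref{eq:ab}, $c/L\le E\le C$ and $b_2\Re S_l=-p^2L+O(1)$. Since $p\geq2$,
\[
h(S_l)=e^{-L-b_2S_l}\big(1-\kappa^{-1}e^{(b_2-b_1)S_l}+e^{L+b_2S_l}\big)=e^{-L-b_2S_l}\big(1+O(\eta^2)\big).
\]
Now $k=1/h-1$ and $\sum_l(-1)^l\binom pl=0$. So the sum in \eqref{eq:D} equals $e^LH(\Phi+O(\eta^2))$, where
\[
\Phi=\sum_{l=0}^p(-1)^l\binom pl e^{E(p-2l)^2+ip\delta(p-2l)} .
\]
Let $Y$ be a centred Gaussian random variable of variance $2E$, so that $\mathbb E[e^{mY}]=e^{Em^2}$. By the binomial formula and Taylor's formula,
\[
2^{-p}\Phi=\mathbb E\big[\sinh^p(Y+ip\delta)\big]
=\mathbb E\big[\sinh^pY\big]+ip^2\delta\,\mathbb E\big[\sinh^{p-1}Y\cosh Y\big]+O(\eta^2).
\]
If $p$ is even, the first term is at least $\mathbb E[Y^p]\ge cL^{-p/2}$ and the second is zero. If $p$ is odd, the first term is zero and the second has modulus at least $c\eta L^{-(p-1)/2}$, by \eqref{eq:branch}. In both cases $|\Phi|/\eta^2\to\infty$. The sum in \eqref{eq:D} is therefore finite and nonzero for small $\mu$.
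\end{proof}

\end{document}
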